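# Logarithmically Many Scenarios Decide the Granularity of Two-Stage Stochastic Programs with Fixed Integer Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise linear learning methods for two-stage stochastic programs search a grid of first-stage decisions. This study determines how many scenarios are needed to tell whether a grid is fine enough. Fix integer constraint, technology and recourse matrices. Call the grid of spacing $1/q$ exact if it contains an optimal first-stage decision for all convex piecewise linear costs with integer breakpoints and all distributions of these costs. We prove that it suffices to check distributions with $42\bar\nu$ scenarios, where $\bar\nu=O(\log 2q)$ is the least prime not dividing $q$. This number is independent of the dimensions and entries of the matrices. For network recourse, $\bar\nu$ can be replaced by the least positive integer $\nu$ not dividing $q$, and some networks need $\nu$ scenarios. The network bound is therefore tight up to its constant for every $q$. It follows that the required denominator is at least exponential in the number of scenarios until it reaches its final value, and that 126 scenarios settle binary and decimal grids of every precision. For fixed $q$ and a spanning 2-connected recourse network, exactness can be decided in polynomial time.

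Keywords: stochastic programming, piecewise linear approximation, granularity, network recourse, matroid.

## 1. Introduction

A carrier that positions empty containers commits to its moves before the bookings arrive. If the bookings were known, it would solve a network flow problem and obtain an integer plan. With random bookings each scenario is still a network, but all scenarios share the first-stage moves, and the optimal plan can be fractional. More scenarios can force larger denominators. This paper shows how many scenarios are needed to expose a given level of fractionality.

### *1.1. Motivation*

Zhou et al. (2020) learn the expected recourse function by adding linear corrections to a piecewise linear function. They call the distance $\delta$ between its breakpoints the *granularity*. They state that for network recourse their projection-free algorithm, SHLA, converges with $\delta=1$, and they stress that it needs no knowledge of the distribution.

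A method whose iterates lie on a grid can converge to an optimum only if the grid contains one. Section 3 shows that this can fail for network recourse with $\delta=1$, and with every other fixed $\delta=1/q$. The correct granularity is thus a property of the individual model. For a distribution-free method it must be correct for all distributions at once.

A dimension count reduces this requirement to distributions with $n$ scenarios, where $n$ is the number of first-stage variables. Learning methods, however, are intended for large $n$. We show that the dependence on $n$ can be removed entirely.

### *1.2. Related literature*

We study the problem

$$\min_{x\in\mathbb R^n} f(x)=\sum_i\varphi_i(A_ix)+\mathbb E_\omega[Q(x,\omega)], \tag{1}$$

$$Q(x,\omega)=\inf_y\sum_e\phi_e(T_ex+W_ey,\omega). \tag{2}$$

Subscripts select rows, and each row carries a convex piecewise linear cost that may take the value $+\infty$. This covers linear costs, equations, bounds and shortage penalties. In particular, it covers two-stage linear programs with fixed integer matrices, integer right-hand sides and a bounded first stage.

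Earlier work falls into four groups. The first develops learning methods. Cheung and Powell (2000) prove convergence with strongly convex approximations. Godfrey and Powell (2002) and Powell et al. (2004) use separable piecewise linear approximations, and the latter prove convergence for separable objectives with integer breakpoints.

The second group concerns integer optima. Kong et al. (2013) and Sun et al. (2015) study stochastic programs whose extensive form is totally unimodular and give sufficient conditions for this property.

The third group concerns other denominators in deterministic problems. Appa and Kotnyek (2004) develop the theory of $q$-regular matrices, and Ekbatani et al. (2022) relate denominators to the coefficients of minimal linear relations. We use both viewpoints. Halbig et al. (2024) exploit such regularity in a decomposition method.

The fourth group proves bounds that do not depend on the number of scenarios or blocks. It includes finiteness theorems for test sets (Hemmecke and Schultz, 2003; Santos and Sturmfels, 2003), bounds on fractionality (Brand et al., 2021) and periodic convexity of value functions (Ligthart, 2026). These bounds depend on the size of the individual blocks. To our knowledge, no dimension-free bound on the number of decisive scenarios was available even for half-integer solutions.

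### *1.3. Contributions*

All results assume fixed integer matrices and integer breakpoints, and concern the worst case over costs and distributions.

1. We prove that $O(\log 2q)$ scenarios decide whether granularity $1/q$ is exact, for matrices of any size (Theorem 1).
2. We derive a growth law. Either $k$ scenarios already force the final denominator, or the denominator they force is divisible by every prime up to $k/42$ (Corollary 1).
3. For network recourse we determine the decisive number of scenarios within a constant factor for every $q$ (Theorem 2). For fixed $q$ and spanning 2-connected recourse networks, we obtain a polynomial-time test (Theorem 3).
4. We extend the upper bound to full extensive forms and multistage scenario trees (Corollary 3).

Section 2 treats general recourse and Section 3 treats networks. Section 4 gives consequences for learning algorithms and larger models. Section 5 concludes.

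## 2. Description and analysis of exact grids for general two-stage stochastic programs

### *2.1. Description of exact grids*

A *model* is a triple $(A,T,W)$. An *instance* adds cost functions and a distribution. We assume the following throughout.

(A.1) $A$, $T$ and $W$ are integer matrices that do not depend on $\omega$. The coordinate vectors are among the rows of $A$.

(A.2) Each cost is a proper polyhedral convex function of one variable. Its breakpoints, including the finite endpoints of its domain, are integers.

(A.3) The set $X$ on which the first-stage cost is finite is bounded. The expectation in (1) exists and exceeds $-\infty$ on $X$, and $f$ is finite somewhere.

Let $q$ be a positive integer. The grid $q^{-1}\mathbb Z^n$ is *$k$-exact* if it contains a minimizer of $f$ for every instance with at most $k$ scenarios. It is *exact* if it contains one for every instance. We write

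| | | |
|---|---|---|
| $D_k$ | = | least $q$ whose grid is $k$-exact; |
| $D_\infty$ | = | least $q$ whose grid is exact; |
| $\nu(q)$ | = | least positive integer not dividing $q$, which is a prime power; |
| $\bar\nu(q)$ | = | least prime not dividing $q$. |

The prime number theorem gives $\nu(q)\le\bar\nu(q)\le(1+o(1))\ln q$.

A *circuit* is a nonzero integer vector $\pi$ with $\pi^TW=0$, coprime entries and minimal support. Its *label* is $p(\pi)=\pi^TT$. The supports of these vectors are the circuits of the row matroid of $W$. We call the connected components of this matroid *blocks*. Thus two distinct rows are in the same block exactly when some circuit contains both.

Let $R$ be the finite matrix whose rows are the rows of $A$ and all labels. An integer matrix is *$q$-regular* if $qB^{-1}$ is integer for each of its nonsingular square submatrices $B$.

### *2.2. Analysis of exact grids*

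We state the main theorem, establish the properties needed for it, and then give its proof.

**Theorem 1.** *Assume (A.1)–(A.3). Let $\mu=\bar\nu(q)$, or let $\mu=\nu(q)$ if $W$ is totally unimodular. The following are equivalent.*

*(a) The grid $q^{-1}\mathbb Z^n$ is exact.*

*(b) It is $42\mu$-exact.*

*(c) The matrix $R$ is $q$-regular.*

*If they fail, some instance with $42\mu$ equally likely scenarios and everywhere finite recourse has a unique minimizer, and this minimizer is off the grid.*

If $3\nmid q$, then $\bar\nu(q)\le3$. Hence 126 scenarios suffice for every binary or decimal grid.

**Corollary 1.** *Assume (A.1)–(A.3). If $D_k\ne D_\infty$, then every prime up to $k/42$ divides $D_k$. In particular, $\ln D_k\ge(1-o(1))k/42$, uniformly over such models. If $W$ is also totally unimodular, every positive integer up to $k/42$ divides $D_k$.*

*Proof.* Otherwise Theorem 1 applies with $q=D_k$ and $42\mu\le k$. It gives $D_\infty\le D_k$, and the reverse inequality is immediate. The estimate follows from the prime number theorem. □

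#### *2.2.1. Properties of labels*

We need six lemmas. The first is a standard duality argument that describes where $f$ is affine. The next three show that restrictions on denominators force certain vectors to have small supports. The last two find, in any large block subject to those restrictions, many points whose pairwise differences are all proportional to labels.

Define the polytope

$$\Gamma(x)=\{z:\lfloor px\rfloor\le pz\le\lceil px\rceil\text{ for all rows }p\text{ of }R\}.$$

**Lemma 1.** *Let $f(x)$ be finite, and write $x=\sum_z\lambda_z z$ as a convex combination of vertices of $\Gamma(x)$ with positive weights. Then $f(x)=\sum_z\lambda_zf(z)$.*

*Proof.* By (A.2), the first-stage cost is finite and affine on $\Gamma(x)$.

Fix $\omega$ with $Q(x,\omega)$ finite and take an optimal $y$. There is a vector $\eta$ with $\eta^TW=0$ and $\eta_e\in\partial\phi_e(T_ex+W_ey,\omega)$. Each set $I_e=\{s:\eta_e\in\partial\phi_e(s,\omega)\}$ is a nonempty closed interval with integer or infinite endpoints.

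By the circuit form of Farkas' lemma (Rockafellar, 1970, Theorem 22.6), the system $Tz+Wy'\in\prod_eI_e$ has a solution $y'$ exactly when

$$p(\pi)z\le\sup\Big\{\pi^Ts:s\in\prod_eI_e\Big\}\quad\text{for every circuit }\pi.$$

The right-hand sides are integer or infinite. The inequalities hold at $x$, so they hold throughout $\Gamma(x)$. The same $\eta$ therefore certifies optimality there, and $Q(z,\omega)=Q(x,\omega)+\eta^TT(z-x)$. Averaging over $z$ and taking expectations proves the claim. □

From now on write $\mu=\ell^a$ with $\ell$ prime. Let $\operatorname{ord}c$ be the exponent of $\ell$ in a rational number $c$, with $\operatorname{ord}0=\infty$. An *$\ell$-unit* is a number of order zero. Numbers of nonnegative order have residues modulo $\mu$. Comparing partial sums gives the familiar fact:

(Z) Any sequence of $\mu$ numbers of nonnegative order has a nonempty consecutive run whose sum has order at least $a$.

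Call a finite family of rational vectors *tame* if, in every linear relation of minimal support, the orders of any two nonzero coefficients differ by less than $a$. To *factor out* some members is to pass to the quotient space by their span.

**Lemma 2.** *(i) The rows of an integer matrix are tame if the inverses of all its nonsingular square submatrices have entries of order greater than $-a$. (ii) Factoring out members preserves tameness.*

*Proof.* For (i), solve a minimal relation for any one of its vectors. The other vectors are independent, so some choice of columns turns them into a nonsingular matrix $B$. The coefficient ratios are the entries of an integer vector times $B^{-1}$, so their orders exceed $-a$.

For (ii), choose a basis among the members factored out. A minimal relation in the quotient lifts, with its coefficients unchanged, to a relation that may also involve this basis. Up to scale it is the only relation on those vectors, so it is minimal. □

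A *frame* in a tame family is a list of independent members $u_1,\dots,u_s$ with the following property. For all $i\ne j$, some member has the form $\alpha u_i+\beta u_j$ with $\ell$-units $\alpha,\beta$. We call this member a *link*. Factoring it out makes $u_i$ an $\ell$-unit multiple of $u_j$. The *support* of $\sum_i c_iu_i$ is $\{i:c_i\ne0\}$.

**Lemma 3.** *In a tame family, a member in the span of a frame has fewer than $3\mu$ indices in its support.*

*Proof.* Suppose that $w=\sum_i c_iu_i$ is a member with $c_1,\dots,c_{3\mu}\ne0$. Factor out all other frame vectors. Number the indices so that $c=c_{3\mu}$ has the least order.

If we factored out the links between consecutive indices in $\{1,\dots,\mu\}$, we would get $u_i=\theta_iu_1$ with $\ell$-units $\theta_i$. Apply (Z) to the numbers $c_i\theta_i/c$, $i\le\mu$, and let the resulting run start at $g$. Factor out only the links between consecutive indices of this run, together with the $u_i$, $i\le\mu$, outside the run. The first $\mu$ terms of $w$ become $\sigma u_g$, where $\operatorname{ord}(\sigma/c)\ge a$. Possibly $\sigma=0$.

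For each of the $2\mu-1$ indices with $\mu<i<3\mu$, factoring out the link to $g$ would give $u_i=\tau_iu_g$ with an $\ell$-unit $\tau_i$. At least $\mu$ of the numbers $c_i\tau_i$ have the same sign. By (Z), some set $I$ of these indices satisfies

$$\sigma'=\sum_{i\in I}c_i\tau_i\ne0,\qquad \operatorname{ord}(\sigma'/c)\ge a.$$

If $\sigma\ne0$, take $I=\varnothing$ and $\sigma'=0$ instead. Factor out the links from $I$ to $g$ and the remaining $u_i$ with $\mu<i<3\mu$. Then

$$w=(\sigma+\sigma')u_g+cu_{3\mu},$$

where $u_g$ and $u_{3\mu}$ are independent and $\sigma+\sigma'\ne0$. This minimal relation has two coefficients whose orders differ by at least $a$, contrary to Lemma 2(ii). □

**Lemma 4.** *Let $w_1,\dots,w_t$ be members of a tame family in the span of a frame, and let $U$ be the union of their supports. Then $|U|<4t+6\mu$. If the supports are disjoint, then $|U|<2t+3\mu$.*

*Proof.* Let $N_i$ be the support of $w_i$ minus the supports of $w_1,\dots,w_{i-1}$. We process $i=t,t-1,\dots,1$, factoring out members and discarding frame vectors as we go. We maintain a vector $\Phi$ in the span of the remaining frame, which is either zero or a member. Initially $\Phi=0$. After step $i$ the following will hold:

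- No index in $N_1\cup\dots\cup N_{i-1}$ has been discarded.
- The support of $\Phi$ contains at least $\sum_{j\ge i}(|N_j|/2-2)$ indices of $N_i\cup\dots\cup N_t$.

At step $i$, call the indices of $N_{i+1}\cup\dots\cup N_t$ *late*. The vector $w_i$ involves no late index. Use the first rule that applies.

1. If $\Phi$ involves no late index, replace it by $w_i$.
2. If $\Phi$ involves at least half of $N_i$, do nothing.
3. Otherwise choose a late index $g$ with $\Phi_g\ne0$ and an index $h\in N_i$ with $\Phi_h=0$. Factor out $w_i$ and the link between $g$ and $h$, and discard $u_g$ and $u_h$.

Under Rule 1 the previous lower bound was at most zero, so the invariant holds. It clearly holds under Rule 2.

Under Rule 3, the two members factored out express $u_g$ and $u_h$ through the other frame vectors, which remain independent. The term $\Phi_gu_g$ becomes a nonzero multiple of $\sum_{j\ne h}(w_i)_ju_j$. The other late coefficients do not change. Every index in $N_i\setminus\{h\}$ at which $\Phi$ vanished enters its support. The count therefore grows by at least $|N_i|/2-2$.

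At the end, Lemma 3 gives $|U|/2-2t<3\mu$. If the supports are disjoint, $\Phi$ vanishes on $N_i$ before step $i$. Each step then gains at least $|N_i|-2$, which gives $|U|-2t<3\mu$. □

We use two classical facts about matroids; see Oxley (2011).

(M1) If $M$ is connected and $e$ is an element, then $M\backslash e$ or $M/e$ is connected (Tutte, 1966).

(M2) If $M$ is connected and $M/e$ is a direct sum on nonempty sets $E_1,E_2$, then $M$ is the parallel connection of its restrictions to $E_1\cup\{e\}$ and $E_2\cup\{e\}$. A parallel connection of two matroids, each with at least two elements, is connected exactly when both are (Brylawski, 1971).

Call $e$ a *joint* if it lies in no two-element circuit and $M/e$ is disconnected. The next count is in the spirit of results on minimally connected matroids by Murty (1974) and Oxley (1981).

**Lemma 5.** *A connected matroid of rank $r\ge2$ has at most $r-2$ joints.*

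*Proof.* We use induction on $r$. There is nothing to prove without a joint, so let $e$ be one. By (M2), $M$ is a parallel connection of connected matroids $M_1,M_2$, whose ranks satisfy $r_1+r_2=r+1$. Since $M/e$ has no loops, $r_1,r_2\ge2$.

Let $e'\ne e$ be a joint of $M$ that lies in $M_1$. Then $M/e'$ is the parallel connection of $M_1/e'$ and $M_2$, so $e'$ is a joint of $M_1$. The same holds for $M_2$. Hence there are at most $(r_1-2)+(r_2-2)+1=r-2$ joints. □

**Lemma 6.** *Suppose that the labels of a block, restricted to some set of columns, form a tame family of rank at least $42\mu$. Put $s=12\mu$. Then there are vectors $\rho_0=0,\rho_1,\dots,\rho_s$ and $\ell$-units $\kappa_{ij}$ such that $p(\rho_1),\dots,p(\rho_s)$ are independent on these columns and $\kappa_{ij}(\rho_i-\rho_j)$ is a circuit whenever $i\ne j$.*

*Proof.* Restrict $p$ to the given columns. Let $L$ be the rational span of the circuits of the block, and put $d=\dim p(L)$.

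Deleting an element $e$ replaces $L$ by its subspace $\{\pi:\pi(e)=0\}$. Contracting $e$ leaves $L$ unchanged and hides coordinate $e$. We pass only through connected matroids with at least two elements, so we never contract a loop. A vector of the current space $L$ is thus determined by its visible coordinates. Each circuit of the current minor is the visible support of a circuit of $W$ in $L$, which is unique up to sign.

*Step 1: many parallel elements.* Delete or contract single elements as long as this preserves both connectivity and $\dim p(L)=d$. Let $M$ be the final matroid, $r$ its rank and $L$ the final space.

Contraction does not change $p(L)$, so every $M/e$ is disconnected. By (M1), every $M\backslash e$ is connected, so every deletion lowers $\dim p(L)$. A vector of $L$ with zero label must therefore vanish at every visible coordinate. Hence $p$ is injective on $L$, and $M$ has $r+d$ elements.

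At most $r-1$ elements lie in no two-element circuit. This follows from Lemma 5 if $r\ge2$, and is clear if $r=1$. Thus at least $d+1$ elements lie in parallel classes of size two or more. Choose a representative of each such class, and let $S$ consist of the other members of these classes. Then $|S|\ge(d+1)/2>21\mu$.

*Step 2: few disjoint triples.* For $e\in S$, let $\pi_e$ be the circuit whose visible support consists of $e$ and its representative. Put $u_e=p(\pi_e)$. The subspace $L_0$ of vectors in $L$ that vanish on $S$ is spanned by circuits. For this step only, factor out their labels. The $u_e$ remain independent, and the label of a circuit $\pi\in L$ becomes

$$\sum_{e\in S}\frac{\pi(e)}{\pi_e(e)}\,u_e. \tag{3}$$

If a circuit of $M$ contains a given pair or triple from $S$, then some circuit meets $S$ in exactly that set. Indeed, each other element of $S$ in the circuit can be exchanged for its representative.

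Since $M$ is connected, every pair from $S$ is thus the support of a vector (3). Its coefficients are $\pm1$ if $W$ is totally unimodular, because all circuits then have entries $0,\pm1$. Otherwise $a=1$, and they are $\ell$-units by tameness. So the $u_e$ form a frame.

Take a maximal collection of disjoint triples in $S$, each contained in a circuit of $M$. If there are $t$ triples, Lemma 4 gives $3t<2t+3\mu$. They therefore cover fewer than $9\mu$ elements. Choose $s+1$ uncovered elements of $S$ and name them $0,\dots,s$. No circuit of $M$ contains three of them.

*Step 3: the points.* By (M1), $M$ has a connected minor on $\{0,\dots,s\}$. Its circuits are contained in circuits of $M$, so they have two elements. By connectivity, every pair $\{i,j\}$ is a circuit. Let $\pi_{ij}$ be the corresponding circuit of $W$.

Set $\rho_1=\pi_{10}$, and scale each other $\pi_{i0}$ to a vector $\rho_i$ that agrees with $\rho_1$ in coordinate $0$. The vector $\rho_i-\rho_j$ has visible support $\{i,j\}$, so $\pi_{ij}=\kappa_{ij}(\rho_i-\rho_j)$ for some nonzero $\kappa_{ij}$. The vectors $\rho_1,\dots,\rho_s$ are independent and lie in $L$, so their labels are independent.

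If $W$ is totally unimodular, then $\kappa_{ij}=\pm1$. If $a=1$, the three labels of any triangle satisfy a minimal relation with coefficients $\pm1/\kappa_{ij}$. By tameness all $\kappa_{ij}$ have the same order, and $\kappa_{10}=1$. □

#### *2.2.2. Proof of Theorem 1*

If (c) holds, every vertex of every $\Gamma(x)$ is on the grid. By Lemma 1, each feasible point can be replaced by a grid point of no greater cost. There are finitely many grid points in $X$, so (a) follows. Clearly (a) implies (b).

Suppose that (c) fails. We first show:

(P) *There is a nonsingular square submatrix $B$ of $R$ such that $qB^{-1}$ is not integer and $B$ uses at most $42\mu$ labels from each block.*

We define an additive group $G$ of rational numbers in one of two ways.

*Case 1: The inverse of some square submatrix of $R$ has an entry of order at most $-a$.* Let $G=\{c:\operatorname{ord}c>-a\}$. Since $\mu\nmid q$, this group contains $q^{-1}\mathbb Z$.

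*Case 2: There is no such submatrix.* Let $G=q^{-1}\mathbb Z$. By Lemma 2(i), the rows of $R$ are tame on every set of columns.

Call a nonsingular square submatrix *bad* if its inverse has an entry outside $G$. A bad submatrix exists in both cases. Let $B$ be one of least size $r\times r$, and discard all other columns of $R$. In both cases, deleting any further column leaves a tame family of rows. In Case 1 this follows from minimality and Lemma 2(i).

Suppose that $B$ uses more than $42\mu$ labels from one block. After one column is deleted, these labels have rank at least $42\mu$, so Lemma 6 applies. On all $r$ columns put

$$v_i=p(\rho_i),\qquad p_{ij}=\kappa_{ij}(v_i-v_j).$$

Each $p_{ij}$ is a row of $R$, and $v_1,\dots,v_s$ are independent.

*Grouping the points.* We find a vector $x^*\notin G^r$ with $Bx^*$ integer, and a partition of $\{0,\dots,s\}$ into $t\le\mu$ classes, such that $p_{ij}x^*$ is an integer whenever $i$ and $j$ share a class.

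In Case 1, some column of $B^{-1}$ has least common denominator divisible by $\mu$. Let $x^*$ be an integer multiple of it with least common denominator exactly $\mu$. The numbers $\mu v_ix^*$ have nonnegative order, and we group the indices by their residues modulo $\mu$. Within a class, $p_{ij}x^*$ has nonnegative order and lies in $\mu^{-1}\mathbb Z$. It is therefore an integer.

In Case 2, let $x^*$ be a column of $B^{-1}$ outside $G^r$, and group the indices by the value of $v_ix^*$. Factoring out the $r-1$ rows of $B$ that annihilate $x^*$ identifies each row $p$ with the number $px^*$. By tameness, the orders of all nonzero differences $(v_i-v_j)x^*$ lie in an interval $[b,b+a-1]$. Since $v_0=0$, the numbers $\ell^{-b}v_ix^*$ have nonnegative order, and distinct ones have distinct residues modulo $\mu$. So there are at most $\mu$ classes.

*Exchanging rows.* Choose a center in each class, with $0$ among the centers. Call the other $s+1-t$ indices *leaves*. For each leaf $i$ with center $j$, call $p_{ij}$ a *star row*. The star rows are independent. Complete them with rows of $B$ to a nonsingular $r\times r$ matrix $B'$. Since $B'x^*$ is integer, $B'$ is bad.

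Let $\lambda$ be a row of $(B')^{-1}$ with an entry outside $G$, so that $\lambda B'$ is a coordinate vector. Every entry of $\lambda$ is nonzero. Otherwise this coordinate vector would be a combination of $r-1$ rows of $B'$. Its coefficients would then be an integer vector times the inverse of a submatrix of size $r-1$, and they would lie in $G$ by minimality.

*The contradiction.* Delete the column belonging to that coordinate vector. The rows of $R$ now form a tame family, and $\lambda$ is, up to scale, the only relation among the rows of $B'$. Factor out the rows of $B'$ other than the star rows. The quotient has dimension $s-t$ and is spanned by the star rows. They satisfy a relation in which each has a nonzero coefficient.

The vectors $u_i=p_{i0}$, $1\le i\le s$, also span the quotient. Each leaf occurs in exactly one star row. The relation therefore becomes a relation among the $u_i$ that involves every leaf.

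Choose a basis among the $u_i$. It is a frame, with links $p_{ij}$. Let $w_1,\dots,w_t$ be the remaining $u_i$. A basis vector that occurs in a relation must occur in the expansion of some $w_j$. Lemma 4 now bounds the number of leaves:

$$s+1-t<t+(4t+6\mu).$$

Hence $s+1<12\mu$, contradicting $s=12\mu$. This proves (P).

*The instance.* Take $B$ from (P), with column set $J$, and an integer vector $b$ with $B^{-1}b\notin q^{-1}\mathbb Z^J$. Fix $x_j=0$ for $j\notin J$, and confine $x_J$ to an integer box containing $B^{-1}b$. For each row $p$ of $B$ that comes from $A$, add the cost $|px-b_p|$.

For each row that is a label $p=p(\pi)$, choose an integer vector $h$ on the support of $\pi$ with $\pi^Th=b_p$. This is possible because the entries of $\pi$ are coprime. Distribute these circuits over $42\mu$ equally likely scenarios, so that each scenario receives at most one circuit from each block. In that scenario, give each row $e$ of the circuit the cost $|T_ex+W_ey-h_e|$. All other rows cost nothing.

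The circuits of one scenario lie in different blocks, so they span all linear relations among their rows of $W$. The scenario therefore has cost zero exactly when $px=b_p$ for each of its labels. Thus $f\ge0$, and $f$ vanishes only at the feasible point with $x_J=B^{-1}b$. This point is off the grid, so (b) fails. ■

## 3. Exact grids for two-stage stochastic programs with network recourse

Consider a circulation in a directed graph with node set $V$, first-stage arcs $E_1$ and second-stage arcs $E_2$. Every arc has a cost satisfying (A.2), and a negative flow is a flow in the reverse direction. Supplies and demands are represented by arcs to a root node.

Choose a spanning forest with as many arcs of $E_2$ as possible. Let $x$ and $y$ be the flows on the non-forest arcs of $E_1$ and $E_2$. Every arc flow is an integer linear form in $(x,y)$, and the first-stage flows depend only on $x$. This gives (1)–(2) with one row per arc and a totally unimodular $W$. The circuits are the minimal cuts of $(V,E_2)$. Up to sign, the label of a cut is the net first-stage flow across it.

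**Theorem 2.** *Let $q$ be a positive integer. For every two-stage network, the grid $q^{-1}\mathbb Z^n$ is exact if it is $42\nu(q)$-exact. For some two-stage network it is $(\nu(q)-1)$-exact but not $\nu(q)$-exact.*

For $q=\operatorname{lcm}(1,\dots,N)$ we have $\nu(q)>N=(1+o(1))\ln q$. The logarithmic order in Theorem 1 is therefore also best possible.

*Proof.* The first statement follows from Theorem 1. For the second, let $m\ge2$ and take the second-stage ring

$$b'\to a_1\to\dots\to a_{m-1}\to b\to a'_{m-1}\to\dots\to a'_1\to b'.$$

Add first-stage arcs $a'_i\to a_i$ with flows $x_i$ for $i<m$, and an arc $b'\to b$ with flow $x_m$. Put $z_0=0$ and $z_i=x_1+\dots+x_i$. If $y$ is the flow on $b'\to a_1$, the ring flows are

$$y+z_i\quad\text{and}\quad y+z_i+x_m,\qquad 0\le i<m.$$

We show that the grid is $k$-exact if and only if every positive integer $j\le\min(k,m)$ divides $q$. Taking $m=\nu(q)$ then completes the proof.

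For necessity, fix such a $j$ and confine $x$ to $[-1,1]^m$. Use scenarios $i=0,\dots,j-1$ with costs

$$|y+z_i+x_m-\varepsilon_i|+|y+z_{(i+1)\bmod j}|,$$

where $\varepsilon_0=1$ and the other $\varepsilon_i$ are zero. The total cost is zero exactly when $z_{(i+1)\bmod j}-z_i=x_m-\varepsilon_i$ for all $i$. This system has a solution in the box, and summing its equations gives $x_m=1/j$. Hence $j$ must divide $q$.

For sufficiency, take an instance with $k$ scenarios and recourse variables $y^1,\dots,y^k$. The hyperplanes on which an arc flow is an integer divide the space into polytopes. On each feasible polytope the objective is affine. So some optimal solution is uniquely determined by the arcs on which its flow is an integer.

Form a multigraph on the nodes $z_0,\dots,z_{m-1},-y^1,\dots,-y^k$. Each of these arcs, other than $b'\to b$, gives an edge. The edge states that a difference of two node values, possibly plus $x_m$, equals a given integer. By uniqueness, the multigraph is connected. Also by uniqueness, either $x_m$ is an integer or the signed sum of the equations around some simple cycle has a nonzero coefficient $j$ of $x_m$.

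Each passage of the cycle through a $y$-node contributes $0$ or $\pm1$ to $j$, and the other edges contribute nothing. There are at most $k$ passages. There are also at most $m$, since each is followed by a different $z$-node. Thus $jx_m$ is an integer for some $j$ with $1\le|j|\le\min(k,m)$. By connectivity, all node values lie in $\mathbb Z+\mathbb Zx_m$, so $x\in j^{-1}\mathbb Z^m$. ■

For $m=k=2$, the construction gives

$$f(x)=\tfrac12|x_2-x_1-1|+\tfrac12|x_1+x_2|\quad\text{on }[-1,1]^2.$$

The minimum is zero, whereas $f\ge1/2$ at every integer point. A separable approximation with integer breakpoints always has an integer minimizer over this box. If SHLA returns such minimizers, it cannot converge to the optimum. Theorem 3 of Zhou et al. (2020) therefore needs a hypothesis beyond network recourse. Larger rings rule out every fixed granularity $1/q$ in the same way.

When the recourse network is a single block, statement (P) also limits the number of first-stage arcs that must be examined together.

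**Theorem 3.** *Fix $q$. For two-stage networks in which the undirected graph $(V,E_2)$ is 2-connected, exactness of $q^{-1}\mathbb Z^n$ can be decided in polynomial time.*

*Proof.* The spanning tree lies in $E_2$, so $A$ is the identity and all circuits lie in one block. Suppose that the matrix $B$ in (P) contains a coordinate row. By the block inverse formula, removing this row and its column preserves the property that $qB^{-1}$ is not integer. So $R$ is $q$-regular exactly when its restriction to each set $J$ of at most $42\nu(q)$ first-stage arcs is $q$-regular.

There are polynomially many sets $J$. A label restricted to $J$ is determined by how its cut splits the endpoints of these arcs. A split into two nonempty parts comes from a minimal cut exactly when $(V,E_2)$ has two vertex-disjoint connected subgraphs containing the respective parts. For a bounded number of prescribed vertices, this can be decided in polynomial time (Robertson and Seymour, 1995). We can therefore list the distinct restricted labels. They form a matrix of bounded size, which we check directly. ■

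## 4. Consequences for learning algorithms and larger models

### *4.1. Learning on a grid*

If a grid fails the test in Theorem 1, no algorithm with iterates on that grid converges to an optimum on every instance. If it passes, any convergent method can be transferred to the grid.

**Corollary 2.** *Let the grid be $42\mu$-exact, with $\mu$ as in Theorem 1. There is a rounding map onto the grid, depending only on the model, with the following property. In every instance, if $f(x^k)\to\min f$, then the rounded points are optimal for all sufficiently large $k$.*

*Proof.* Write $x$ as a convex combination of at most $n+1$ vertices of $\Gamma(x)$, and round to a vertex $z$ of greatest weight. By Theorem 1, $z$ is on the grid. Lemma 1 gives

$$f(z)-\min f\le(n+1)(f(x)-\min f).$$

Since $X$ contains finitely many grid points, $z$ is optimal once the right-hand side is small enough. □

The corollary applies path by path to any method whose objective values converge almost surely to the optimum. It makes no claim about the cost of rounding or about the convergence of SHLA itself.

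### *4.2. Extensive forms and multistage programs*

Let $H_k$ be the extensive-form matrix with $k$ scenarios. Its rows are the linear forms $Ax$ and $Tx+Wy^i$, $1\le i\le k$.

**Corollary 3.** *(i) With $\mu$ as in Theorem 1, if $H_{42\mu+1}$ is $q$-regular, then every $H_k$ is $q$-regular.*

*(ii) Consider a multistage program with fixed integer stage matrices and any finite horizon. If its extensive form is $q$-regular on the tree with $42\bar\nu(q)+1$ children at each nonterminal node, then it is $q$-regular on every finite scenario tree.*

*Proof.* (i) Append coordinate rows for all variables. This preserves $q$-regularity and total unimodularity. Form a new model whose first stage consists of $x$ and the variables and rows of one scenario. Each instance of this model with at most $42\mu$ scenarios has an optimal solution determined by a nonsingular subsystem of $H_{42\mu+1}$ with integer right-hand side. Its grid is therefore $42\mu$-exact, and hence exact.

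Now let $B$ be a nonsingular square submatrix of $H_k$ and let $b$ be an integer vector. Put absolute-value penalties on the equations $Bz=b$ and on all variables outside the columns of $B$. The unique point of zero cost is $B^{-1}b$, padded with zeros. Regard any one scenario as part of the first stage, and add a sufficiently large integer box. Exactness places $x$ and the variables of this scenario on the grid. The scenario was arbitrary, so $qB^{-1}b$ is integer.

(ii) Fix a large $N$. Working from the last stage to the first, increase the number of children of each node to $N$, one node at a time. When a node is treated, the subtrees of its children are identical. The matrix then has the form in (i), with all variables outside these subtrees in the first stage. So each step preserves $q$-regularity. The extensive form of any finite tree is a submatrix of the final matrix for some $N$. □

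## 5. Conclusion

For fixed integer matrices and integer breakpoints, the exactness of granularity $1/q$ is decided by a number of scenarios that depends only on $q$. This number is $O(\log 2q)$ in general. For network recourse it lies between $\nu(q)$ and $42\nu(q)$. A grid that is too coarse for some distribution is therefore too coarse for one with few scenarios, however large the model is.

We have not optimized the constant 42. We do not know whether $\bar\nu(q)$ can be replaced by $\nu(q)$ for all integer recourse matrices. We also leave open whether exactness can be decided in polynomial time, for fixed $q\ge2$, when the recourse network has many blocks.
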